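# Multipath TCP: Convergence Time, Complexity and a Ten-Path Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Walid, Hwang and Low proved that, in their delay-free fluid model of multipath TCP (MP-TCP), the Max algorithm (LIA) is globally stable when each source has at most eight paths with equal round-trip times (RTTs). We determine how far this extends. Consider networks with $n$ links, a common RTT, and bounded parameters, degrees and initial states. With at most nine paths, the rates under Max spend only $O(n)$ time outside any fixed factor of their equilibrium values. With ten paths, a flow can stay below any prescribed fraction of its equilibrium rate for time $2^{\Omega(n)}$ before converging. This happens even when the equilibrium is unique and locally attracting at a rate independent of $n$. Moreover, deciding convergence becomes PSPACE-hard, and estimating the equilibrium rates within any constant factor becomes PPAD-hard. These lower bounds also hold for the fluid model of Balia, and with two paths if the RTT ratio is at least $3$ (Max) or above $\sqrt3$ (Balia). For any finite family of algorithms that includes NewReno and meets two regularity assumptions, we prove a dichotomy for bounded networks. Approximate equilibria are computable in polynomial time if all Jacobians are symmetric or all are negative semidefinite, and are PPAD-hard otherwise.

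## I. Introduction

An MP-TCP connection sends over several paths and couples their congestion windows so as to share bandwidth fairly with ordinary TCP. A loss on one path then changes the traffic on the others. This paper studies how much such coupling can slow a large network down.

The early coupled algorithms [2], [3] maximize a concave utility. The Max algorithm [4], specified by the IETF as LIA, falls outside that framework, and so does Balia [1]. Peng, Walid, Hwang and Low [1] identify two conditions on the Jacobian of a source's marginal price function. Symmetry (their C0) corresponds to a utility function. Negative definiteness (their C2), with auxiliary conditions, gives a unique and stable equilibrium. They verify C2 for a class containing Max and Balia when there are at most eight paths with equal RTTs. These conditions are sufficient, and [1] does not determine what happens with more paths or very different RTTs.

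Negative results are known in other models. Congestion control can have several equilibria when sources react to different price signals [5], and it can oscillate when queues reshape the traffic [6]. Convergence questions are PSPACE-hard for discrete systems such as BGP [7], [9], and logic gates have been built from BGP policies [8]. Closest in method is the work of Chen, Paparas and Yannakakis [10], who turn a single non-monotone market into a PPAD-hardness proof. They need a good whose demand increases with its own price, which condition C1 of [1] rules out for links. Thresholds between monotonicity and PPAD-hardness have recently been found for Cournot competition [11]. We know of no earlier exponential lower bound or hardness result for the MP-TCP fluid model.

Our aim is to find where the guarantees of [1] end and how badly they fail. We make three contributions. First, we show that sources violating both symmetry and semidefiniteness can be combined with NewReno flows to implement logic gates. If the violations occur at points where a source is stable under fixed prices, the network can run a clocked circuit. This gives an unconditional exponential lower bound on convergence time, as well as PSPACE-hardness. Second, under two regularity assumptions, we show that symmetry and semidefiniteness are exactly the tractable cases for computing approximate equilibria, unless PPAD is solvable in polynomial time. Third, we locate the boundary for Max and Balia.

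For Max with a common RTT, on bounded networks with $n$ links, the outcome is as follows.

- With at most nine paths per source, the rates converge, and they are far from equilibrium for a total time $O(n)$.
- With ten paths, convergence can take time $2^{\Omega(n)}$ or fail altogether, even with a unique, locally stable equilibrium.

So the bound of eight paths can be raised to nine and no further. The lower bounds are worst-case statements: the networks are specially designed, their links adapt slowly, and the constants are large.

Section II describes the model. Section III states the general results and Section IV applies them to Max and Balia. Section V concludes.

## II. Multipath TCP model

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. Two positive vectors are *within a factor $R$* if all their componentwise ratios lie in $[1/R,R]$.

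### A. Fluid model

We use the model of [1]. There are $n$ links $l$, with capacities $c_l$ and prices $p_l\ge0$. Each source $s$ has a set of routes $r$. Each route is a nonempty set of links and has a rate $x_r>0$. With $H$ the link-route incidence matrix, the link loads are $y=Hx$ and the route prices are $q=H^Tp$. The dynamics are

$$\dot x_r=k_r(x_s)\,(\phi_r(x_s)-q_r),\qquad \dot p_l=\gamma_l\,(y_l-c_l)^+_{p_l}. \tag{1}$$

Here $x_s=(x_r,r\in s)$, and $(a)^+_p$ equals $a$ if $p>0$ and $\max\{a,0\}$ if $p=0$. Solutions are absolutely continuous, and they exist locally and are unique for locally Lipschitz data [14]. Differential inequalities are understood almost everywhere.

A *type* is a pair of maps $K=(k_r)$ and $\Phi=(\phi_r)$. It fixes the algorithm, the number of paths and their RTTs $\tau_r$. Sources are drawn from a fixed finite *family* of types. We always assume that the family contains single-path NewReno and that every type satisfies the following.

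- **A1:** $K>0$, and $\Phi$ is a bijection of the open positive orthant. The maps $K$, $\Phi$ and the *demand* $X:=\Phi^{-1}$ are locally Lipschitz, and $X$ can be approximated in polynomial time on each compact set.
- **A2:** $X_r(q)\le A/\sqrt{q_r}$ for some constant $A$.

A network is *$B$-bounded* if every link carries at most $B$ routes, every route has at most $B$ links, each $c_l$ is an integer in $[1,B]$, and $1/B\le\gamma_l\le B$. A state is $B$-bounded if $1/B\le x_r\le B$ and $p_l\le B$. Fixing $B$ as $n$ grows excludes slow convergence caused by vanishing gains or finely tuned capacities.

If all route prices are positive, let $y(p)$ be the load when every source sends at its demand. We call $p$ a *$\delta$-equilibrium* if, for all $l$,

$$y_l(p)\le c_l+\delta,\qquad\text{and}\qquad y_l(p)\ge c_l-\delta\ \text{ if }p_l>\delta .$$

The case $\delta=0$ gives the equilibria of (1). By A2 there is an integer $P$, depending only on $A$ and $B$, such that $p_l\ge P$ implies $y_l(p)<c_l$. Brouwer's theorem, applied to the projection of $p+y(p)-c$ onto $[\delta,P]^n$, therefore gives a $\delta$-equilibrium for every $\delta\in(0,1]$.

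When the equilibrium rates $x^*$ are unique, $T_R$ denotes the total time during which $x(t)$ is not within a factor $R$ of $x^*$. An equilibrium is *locally stable with rate $a$* if it is Lyapunov stable and all nearby trajectories approach it as $O(e^{-at})$.

### B. Existing MP-TCP algorithms

The following models are from [1]. All parameters are taken to be rational.

*NewReno.* Here $k=x^2/2$ and $\phi=2/(\tau x)^2$. The demand is $X_0(q)=\sqrt{2/q}/\tau$.

*Max.*
$$k_r=\frac{x_r^2}{2},\qquad \phi_r=\frac{2\max_j (x_j/\tau_j)}{\tau_rx_r\|x_s\|_1^2}.$$
The IETF specification also caps the window increment, but the cap is inactive when the RTTs are equal.

*Generalized algorithm.* For $0<\beta\le1$ and $\eta\ge0$,
$$k_r=\frac{x_r\big(x_r+\eta(\|x_s\|_\infty-x_r)\big)}2,\qquad \phi_r=\frac{2\big((1-\beta)x_r+\beta\|x_s\|_\infty\big)}{\tau_r^2x_r\|x_s\|_1^2}. \tag{2}$$
With equal RTTs, Max is the case $(\beta,\eta)=(1,0)$. By *Balia* we mean the case $(0.2,0.5)$. The implementation in [1] modifies the window decrement, and we do not analyze that variant.

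## III. Structural limits

This section treats a general family. The proofs are in the Appendices.

### A. Summary

We use two conditions on a type and two on a family. Call $x$ a *regular point* of a type if $\Phi$ is continuously differentiable near $x$ and $\mathrm{diag}(K(x))\,\partial\Phi/\partial x$ is Hurwitz. At such a point the source is locally stable when its route prices are held fixed.

- **C0:** $\partial\Phi/\partial x$ is symmetric wherever it exists.
- **C2′:** The symmetric part of $\partial\Phi/\partial x$ is negative semidefinite wherever it exists.
- **V1:** Some type in the family violates C0, and some type violates C2′.
- **V2:** V1 holds, with both violations occurring at regular points.

The two violations do different jobs. Failure of C2′ lets a pattern of price changes amplify itself. Failure of C0 lets one group of links influence another without being influenced in return. A logic gate needs both. Table I lists the consequences.

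**Table I.** Results for bounded networks, with NewReno flows allowed in every row.

| Algorithm | Paths | RTTs | C2′ | V2 | $\delta$-equilibrium | $T_R$ |
|---|---|---|---|---|---|---|
| Max | $\le9$ | equal | Yes | No | polynomial | always $O(n)$ |
| Balia | $\le9$ | equal | Yes | No | polynomial | not studied |
| Max, Balia | 10 | equal | No | Yes | PPAD-hard | can be $2^{\Omega(n)}$ |
| Max | 2 | ratio $\ge3$ | No | Yes | PPAD-hard | can be $2^{\Omega(n)}$ |
| Balia | 2 | ratio $>\sqrt3$ | No | Yes | PPAD-hard | can be $2^{\Omega(n)}$ |

### B. Realization of gates

Fix a finite set of affine functions, called *rules*. In a *gate system*, gate $i$ has a state $v_i\in[0,1]$ and a drift $f_i(v)$, obtained by applying a rule to some of the states. Each state is read by at most four gates, possibly including its own. For example, the rule $100(0.5-v_a-v_b)$ drives a gate towards the NOR of gates $a$ and $b$.

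A *run* is a Lipschitz function of time that satisfies

$$v_i'=[f_i(v)+\mathrm{err}_i]_{v_i},\qquad |\mathrm{err}_i|\le1 .$$

The errors may vary with time. The bracket $[a]_v$ equals $0$ if $v=0$ and $a<0$, or if $v=1$ and $a>0$. Otherwise it equals $a$.

A state $v$ is a *rest point* if $f_i(v)\ge-1$ whenever $v_i>0$, and $f_i(v)\le1$ whenever $v_i<1$. It is *strict* if $|f_i(v)|\ge2$ for all $i$, which forces it to be Boolean.

Each gate will have two NewReno flows, its *probes*. Given $\chi,\nu>0$, a rate vector *displays* $v$ if the probes of each gate $i$ have rates within a factor $2$ of

$$\chi(v_i+\nu)^{-1/2}\qquad\text{and}\qquad\chi(1-v_i+\nu)^{-1/2}.$$

**Theorem 3.1 (realization).** *Suppose V1 holds. Fix a finite set of rules and $\nu\in(0,1)$. There are $B,\delta,\chi>0$ and $\lambda\in(0,1]$ such that every gate system can be converted in polynomial time into a $B$-bounded network. This network has a fixed number of links per gate, a common link gain and a routing matrix of full row rank, and it satisfies the following.*

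1. *The rates at every $\delta$-equilibrium display a rest point.*
2. *Suppose V2 holds. For every Boolean $v^0$ one can compute in polynomial time a $B$-bounded initial state such that, for some run $v$ starting at $v^0$, $x(t)$ displays $v(\lambda t)$ for all $t\ge0$.*
3. *Suppose V2 holds and the gate system has exactly one rest point, which is strict. Then the network has exactly one equilibrium, and it is locally stable with rate $\lambda/4$. The trajectory in part 2 converges to it if the run is eventually equal to the rest point.*

A gate is represented by a group of links. Many NewReno flows pin their prices close to a line segment, and the position along the segment is the gate's state. These flows exert no force along the segment, so a relatively small population of other sources determines the motion there. Placing prescribed dynamics on a strongly attracting set is an idea used by Smale for competing species [13].

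### C. Convergence time

**Theorem 3.2 (convergence time).** *Suppose V2 holds. For every $R>1$ there is a $B$ with the following properties.*

1. *For infinitely many $n$ there is a $B$-bounded network with $n$ links whose equilibrium is unique and locally stable with rate $1/B$. From some $B$-bounded initial state the trajectory converges to this equilibrium, but one NewReno flow has $x_r(t)<x_r^*/R$ for all $t\le 2^{n/B}$.*
2. *Given a $B$-bounded network with such an equilibrium and a $B$-bounded initial state, it is PSPACE-hard to decide whether the trajectory converges to the equilibrium.*

Responsiveness is assessed in [1] by linearizing at the equilibrium. In part 1 the local rate does not deteriorate with $n$, so it gives no warning of the exponential delay.

### D. Computation of equilibrium

**Theorem 3.3 (dichotomy).**

1. *Suppose all types satisfy C0, or all types satisfy C2′. For every fixed $B$ and $\delta>0$, a $\delta$-equilibrium of a $B$-bounded network can be computed in polynomial time.*
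2. *Otherwise, for every $R>1$ there are $B$ and $\delta>0$ such that the following is PPAD-hard: given a $B$-bounded network, find a vector within a factor $R$ of the rates at some $\delta$-equilibrium.*

Part 2 depends only on $\Phi$. Changing the gains $K$ or $\gamma_l$, or computing the allocation centrally, does not avoid it.

## IV. Implications for existing algorithms

### A. Max and Balia

**Theorem 4.1 (existing algorithms).** *Max and the algorithms (2) satisfy A1 and A2. Moreover:*

1. *With equal RTTs and at most nine paths, (2) satisfies $(x-\tilde x)^T(\Phi(x)-\Phi(\tilde x))<0$ for $x\ne\tilde x$. In particular it satisfies C2′.*
2. *With equal RTTs and ten paths, (2) violates both C0 and C2′ at a regular point.*
3. *With two paths, both conditions are violated at a regular point by Max if the RTT ratio is at least $3$, and by Balia if it exceeds $\sqrt3$.*

Part 1 is a small sharpening of the estimate in [1, Appendix G]. Part 2 shows that no choice of $\beta\in(0,1]$ or $\eta\geq 0$ moves the threshold. For comparison with part 3, the WiFi/3G experiment in [1] has a propagation delay ratio of $10$.

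### B. The threshold for Max

**Theorem 4.2 (threshold).** *Let every source run Max, let all RTTs equal $\tau$, and let $R>1$.*

1. *Suppose each source has at most nine paths. Then every $B$-bounded network has unique equilibrium rates $x^*$. From every $B$-bounded initial state, $x(t)\to x^*$ and $T_R\le Cn$, where $C$ depends only on $B$, $R$ and $\tau$.*
2. *If sources with one path and with ten paths are allowed, the conclusions of Theorem 3.2 and Theorem 3.3(2) hold.*

## V. Conclusion

In the fluid model with a common RTT, Max converges in linear time on bounded networks with up to nine paths per source. With ten paths it can take exponential time. Under A1 and A2, symmetry and semidefiniteness of the Jacobian also mark the boundary between polynomial-time and PPAD-hard approximation of equilibria. We have not estimated the constant $B$ in the lower bounds. It remains open whether similar behavior occurs on structured topologies, such as those of data centers, or survives packet-level randomness.

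## Appendix A. Proof of Theorem 3.1 (realization)

We choose parameters in the order $\theta,\epsilon,h,N,\zeta,\delta,\lambda$. The integers $h$ and $N$ are large, and the others are small positive rationals. Each depends only on the family, the rules, $\nu$ and the earlier parameters. The letter $C$ denotes constants that depend only on the family and the rules.

### A. Construction

*Elements.* By A1, $\Phi$ is differentiable at $x$ if and only if $X$ is differentiable at $\Phi(x)$, and the two Jacobians are mutually inverse. Inversion preserves both symmetry and semidefiniteness. By V1 we can therefore fix three *operating points*, each consisting of a type and a price vector $q^0$ at which $D=\partial X/\partial q$ exists:

- NewReno at $q^0=1$, where $D<0$;
- a point with $b^TDb>0$ for some integer vector $b$;
- a point with $D_{12}\ne D_{21}$, after renumbering the routes.

Under V2 we choose them so that each $X(q^0)$ is regular.

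An *element* is an operating point together with an integer matrix $U$ that has one row per route and two columns. Its *response* is $U^TDU$. We use eight elements. For each $w\in\{e_1,e_2,e_1+e_2\}\subset\mathbb R^2$, take $U=w^T$ at the first point and $U=bw^T$ at the second. At the third point take $U=(e_1\ e_2)$ and $U=(e_2\ e_1)$.

**Lemma A.1.** *Every real $2\times2$ matrix is a nonnegative combination of these responses. A multiple of $e_1e_1^T$ needs only elements whose second column is zero.*

*Proof.* The first six responses are positive multiples of $\pm ww^T$, so they generate all symmetric matrices. The last two have nonzero skew parts of opposite signs. For the second claim use $w=e_1$. ∎

*Cells.* Let $m_0$ be the largest absolute value of an entry of any $U$. Fix $\kappa>0$ such that $2m_0\kappa$ is less than every $q_r^0$, and take $\epsilon<\kappa/2$. Each gate gets a *cell* consisting of the following links.

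| Links | Nominal price $\pi(v)$ |
|---|---|
| hub $l^+$ | $\epsilon v$ |
| hub $l^-$ | $\epsilon(1-v)$ |
| $m_0$ rising links | $\kappa+\epsilon v$ |
| $m_0$ falling links | $\kappa-\epsilon v$ |
| one probe link | $\epsilon\nu$ |
| one offset link for each route $r$ of each element | $q_r^0-\kappa(\lvert U_{r1}\rvert+\lvert U_{r2}\rvert)$ |

Thus $\pi(v)=\pi(0)+\epsilon v\sigma$, where $\sigma$ has entries in $\{0,\pm1\}$. We write $p_i,y_i,c_i$ for the parts of $p,y,c$ in cell $i$.

The *background routes* of a cell are:

- $e_0=\{l^+,l^-\}$;
- each rising link together with $l^-$;
- each falling link together with $l^+$;
- each probe or offset link alone.

Each carries $hN$ NewReno flows. Their incidence matrix $E$ satisfies $E^T\sigma=0$, so $\bar q:=E^T\pi(v)>0$ is independent of $v$. Put $\bar x:=X_0(\bar q)$, componentwise.

The two probes are single NewReno flows. Both cross the probe link. The first also crosses $l^+$, and the second also crosses $l^-$.

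*Connections.* For each term $av_j$ of $f_i$, use Lemma A.1 to write

$$\|\sigma\|^2a\,e_1e_2^T=\sum\alpha\,U^TDU,\qquad\alpha\ge0.$$

If $j=i$, use $e_1e_1^T$ in place of $e_1e_2^T$, with elements whose second column is zero. Install $\lfloor h\alpha\rfloor$ sources for each element in the sum.

Route $r$ of such a source crosses its offset link in cell $i$. It also crosses the first $|U_{r1}|$ rising links of cell $i$ if $U_{r1}>0$, and the first $|U_{r1}|$ falling links if $U_{r1}<0$. It crosses cell $j$ in the same way according to $U_{r2}$. At nominal prices the source sees $q^0+\epsilon U(v_i,v_j)^T$. Its contribution to $(\sigma^Ty_i,\sigma^Ty_j)$ is $U^Tx_s$, where the second component is omitted if $j=i$.

*Capacities and gains.* Let $y_i^0$ be the load that the element sources put on cell $i$ when they send at $X(q^0)$. Set

$$c_i=\big\lceil hNE\bar x+y_i^0-h\epsilon\|\sigma\|^2f_i(0)\,e_{l^+}\big\rceil,\qquad\gamma_l=\lambda/h .$$

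The capacities are positive for large $N$. Only boundedly many terms involve any one cell, and they come from a finite list. Hence all capacities and multiplicities come from a finite table. The network is $B$-bounded for a fixed $B$ and can be built in polynomial time.

### B. Estimates

The two-link background routes form a tree on the hubs and the rising and falling links. Hence, for any vector $u$ on a cell and either hub $l$,

$$\|u\|\le C\,(|u_l|+\|E^Tu\|). \tag{3}$$

If $H^Tp=0$, then $E^Tp_i=0$, and the first probe route gives $p_{l^+}=0$. So $H$ has full row rank by (3).

For $p_i\ge0$ put $\hat v=\min\{p_{l^+}/\epsilon,1\}$. Then

$$\|p_i-\pi(\hat v)\|\le C\|E^Tp_i-\bar q\|. \tag{4}$$

Indeed, the $l^+$ entry of $p_i-\pi(\hat v)$ is either zero or lies between $0$ and $p_{l^+}+p_{l^-}-\epsilon$, so (3) applies.

Say that $p\ge0$ is *near* $v$ if $\|p_i-\pi(v_i)\|\le\theta\epsilon$ for all $i$. Take $\theta\le\nu/8$ and $\epsilon$ small. At near prices, every non-hub link then has positive price. Every probe or background route has a price between $3/4$ and $5/4$ of its nominal value.

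Define $G(p_i):=E\,(X_0(E^Tp_i)-\bar x)$, and define $g_i$ by

$$(y_i-c_i)/h=N\,G(p_i)+g_i .$$

Note that $\sigma^TG=0$ and $G(\pi(v))=0$. Since $X_0'<0$, there is $\mu>0$, independent of $h$ and $N$, such that

$$(p_i-\tilde p_i)^T(G(p_i)-G(\tilde p_i))\le-\mu\|E^T(p_i-\tilde p_i)\|^2 \tag{5}$$

whenever $p$ and $\tilde p$ are each near some state.

The *lag* of a source is $\xi_s:=x_s-X(q_s)$.

**Lemma A.2.** *If $p$ is near $v$ and $\|\xi_s\|\le\zeta$ for all $s$, then $x$ displays $v$ and*

$$\|g_i\|\le1,\qquad\left|\frac{\sigma^Tg_i}{\epsilon\|\sigma\|^2}-f_i(v)\right|\le\frac12. \tag{6}$$

*Proof.* The bound on the probe prices gives the first claim, with $\chi=X_0(\epsilon)$, if $\zeta$ is small. By differentiability at $q^0$, an element source sends at

$$X(q^0)+\epsilon DU(v_i,v_j)^T+O(\theta\epsilon)+o(\epsilon)+\xi_s.$$

The first term cancels against $y^0$. The second terms, summed over the sources installed for $av_j$, contribute $\epsilon\|\sigma\|^2av_j$ to $\sigma^Tg_i$ up to rounding. If $j\ne i$, they contribute zero to $\sigma^Tg_j$ up to rounding. The correction to the capacity of $l^+$ supplies $\epsilon\|\sigma\|^2f_i(0)$.

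Rounding and the probe demands contribute at most $C_\epsilon/h$, where $C_\epsilon$ is independent of $h$ and $N$. Lags contribute at most $CN\zeta$. Therefore

$$|\sigma^Tg_i-\epsilon\|\sigma\|^2f_i(v)|\le C\theta\epsilon+o(\epsilon)+C_\epsilon/h+CN\zeta .$$

Similarly $\|g_i\|\le C\epsilon+C_\epsilon/h+CN\zeta$. Choosing the parameters in the stated order gives (6). ∎

### C. Proof of part 1

Let $p$ be a $\delta$-equilibrium. Here the constants in $O(\cdot)$ may depend on $\theta,\epsilon,h$ and $\nu$, but not on $N$. Fix a cell, and let $x_e$ be the common rate of the flows on background route $e$.

Each non-hub link lies on exactly one background route $e$ and has capacity $hN\bar x_e+O(1)$. Hence, for every $e\ne e_0$,

$$x_e\le\bar x_e+O(1/N),\qquad q_e\ge\bar q_e-O(1/N). \tag{7}$$

In particular, the probe and offset links of every cell have at least half their nominal prices. By A2, all probe and element rates are $O(1)$.

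If some hub has price above $\delta$, it is full up to $\delta$. Then (7) gives $x_{e_0}\ge\bar x_{e_0}-O(1/N)$, and so

$$p_{l^+}+p_{l^-}\le\epsilon+O(1/N). \tag{8}$$

If neither hub has price above $\delta$, then (8) holds because we take $\delta<\epsilon/4$.

By (7) and (8), every rising or falling link has price at least $\kappa-\epsilon-O(1/N)$. So all non-hub links have price above $\delta$ and are full up to $\delta$. This gives $x_e=\bar x_e+O(1/N)$ for $e\ne e_0$. The capacity constraint at a hub then gives $x_{e_0}\le\bar x_{e_0}+O(1/N)$. Together with (8), we obtain $E^Tp_i=\bar q+O(1/N)$.

In particular, at most one hub has price at most $\delta$. Put $v_i=0$ if $p_{l^+}\le\delta$, put $v_i=1$ if $p_{l^-}\le\delta$, and put $v_i=\hat v$ otherwise. By (3) and (4),

$$\|p_i-\pi(v_i)\|=O(1/N+\delta)\le\theta\epsilon/2. \tag{9}$$

So Lemma A.2 applies with zero lags. If $v_i>0$, every link with $\sigma_l=1$ is full up to $\delta$. Hence $h\sigma^Tg_i=\sigma^T(y_i-c_i)\ge-\|\sigma\|^2\delta$, and (6) gives $f_i(v)\ge-1$. Symmetrically, $v_i<1$ gives $f_i(v)\le1$. Thus $v$ is a rest point. ∎

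### D. Proof of part 2

**Lemma A.3.** *Suppose V2 holds. There are inner-product norms $|\cdot|\ge\|\cdot\|$, taken from a finite list, and constants $a,a'>0$ independent of $\lambda$ and of the gate system, such that*

$$\frac d{dt}|\xi_s|^2\le-a|\xi_s|^2+a'\|\dot q_s\|^2 \tag{10}$$

*whenever $p$ is near some $v$ and $|\xi_s|\le\zeta$.*

*Proof.* We have $\dot\xi_s=M\xi_s-(\partial X/\partial q)\dot q_s$. Here $M$ is $\mathrm{diag}(K(x_s))$ times the average of $\partial\Phi/\partial x$ over the segment from $X(q_s)$ to $x_s$.

For a probe or background flow, $M$ is a scalar bounded above by a negative constant. For an element source, small $\epsilon$ and $\zeta$ make $M$ as close as we wish to the Hurwitz matrix of its operating point. Use the norm given by a quadratic Lyapunov function of that matrix. In both cases Young's inequality gives (10). ∎

From now on a prime denotes the derivative with respect to $\lambda t$, so that $p_i'=(NG(p_i)+g_i)^+_{p_i}$. Along the network trajectory define $v$ by $v(0)=v^0$ and

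$$v_i'=\left[\frac{\sigma^T(g_i+d_i)}{\epsilon\|\sigma\|^2}\right]_{v_i},\qquad d_i:=p_i-\pi(v_i).$$

Choose a rational initial state, from a finite table, such that

$$\|d_i\|\le\theta\epsilon/2\quad\text{and}\quad|\xi_s|\le\zeta/2\qquad\text{for all } i,s. \tag{11}$$

We show that (11) persists. By continuity it suffices to prove this on any initial time interval on which $p$ is near $v$ and all $|\xi_s|\le\zeta$.

Let $\omega:=g_i+d_i-\epsilon v_i'\sigma$. This vector is either $g_i+d_i$ or its projection orthogonal to $\sigma$, so $\|\omega\|\le2$. By the definition of the bracket, $\omega^T(\pi(w)-\pi(v_i))\le0$ for every $w\in[0,1]$. Put $\Delta:=\|E^Td_i\|=\|E^Tp_i-\bar q\|$. Taking $w=\hat v$ and using (4) gives $\omega^Td_i\le2C\Delta$.

Since $\pi(v_i)\ge0$, removing the projection from $p_i'$ can only increase $d_i^Tp_i'$. With (5) we obtain

$$\begin{aligned}\tfrac12(\|d_i\|^2)'&\le d_i^T(NG(p_i)+g_i)-d_i^T(g_i+d_i-\omega)\\&\le-N\mu\Delta^2+2C\Delta-\|d_i\|^2\\&\le\frac{C^2}{N\mu}-\|d_i\|^2 .\end{aligned}$$

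For large $N$ this preserves the first bound in (11). Also, $\|\dot q_s\|$ is at most $\lambda$ times a constant that is independent of $\lambda$ and of the gate system. For small $\lambda$, (10) therefore preserves the second bound.

So the trajectory exists and satisfies (11) for all time. By Lemma A.2 it displays $v$. By (6), the drift of $v_i$ differs from $f_i(v)$ by at most $\frac12+\theta\le1$. Hence $v$ is a run. ∎

### E. Proof of part 3

Let $v^\circ$ be the rest point. For every $\delta'\le\delta$, all $\delta'$-equilibria satisfy (9) with $v=v^\circ$. They lie in a compact set on which route prices are positive, so a limit point as $\delta'\to0$ is an equilibrium $p^*$.

Put $Z(p):=(y(p)-c)/h$ and $Z^*:=Z(p^*)\le0$. Let $l_i$ be the hub of cell $i$ whose nominal price at $v_i^\circ$ is zero. All other links have positive price, so $Z^*$ vanishes on them. By (6) and strictness, $Z^*_{l_i}\le-\epsilon$. Hence $p^*_{l_i}=0$.

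For $p$ near $v^\circ$ put $u:=p-p^*$ and $S:=-p^TZ^*$. Since $0\le p_{l_i}\le\theta\epsilon$, we have $S\ge\theta^{-1}\sum_iu_{l_i}^2$.

Now consider $u^T(Z(p)-Z^*)$. The probes contribute a nonpositive amount. The element sources contribute at most $C\|u\|^2$, because their demands are Lipschitz near $q^0$ and their weights $\lfloor h\alpha\rfloor/h$ are bounded. The background flows obey (5). Therefore

$$u^TZ(p)\le-S-N\mu\sum_i\|E^Tu_i\|^2+C\|u\|^2\le-\frac S2-\|u\|^2. \tag{12}$$

The last step uses (3), with $\theta$ small and $N$ large. Any equilibrium $p$ is near $v^\circ$ and has $u^TZ(p)=-(p^*)^TZ(p)\ge0$. So $p=p^*$.

For the dynamics, suppose that $p$ is near $v^\circ$ and all $|\xi_s|\le\zeta$. Write $|\xi|^2=\sum_s|\xi_s|^2$ and $z=(y-c)/h=Z(p)+H\xi/h$. Each $p_l'$ is either $z_l$ or $0$, so

$$\|p'\|^2=(p')^Tz=(p')^T(z-Z^*)-S'.$$

From (12), (10) and this identity, respectively,

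$$\begin{aligned}(\|u\|^2)'&\le2u^Tz\le-S-\|u\|^2+C_1|\xi|^2,\\(|\xi|^2)'&\le-(a/\lambda)|\xi|^2+C_1\lambda\|p'\|^2,\\\|p'\|^2+2S'&\le\|z-Z^*\|^2\le C_1(\|u\|^2+|\xi|^2).\end{aligned}$$

The constant $C_1$ is independent of $\lambda$. It is also independent of the gate system, because the degrees are bounded. For $W:=\|u\|^2+|\xi|^2+2C_1\lambda S$ and small $\lambda$, we get

$$W'\le-S-(1-C_1^2\lambda)\|u\|^2-(a/\lambda-C_1-C_1^2\lambda)|\xi|^2\le-W/2 .$$

By (9), this holds in a neighborhood of the equilibrium, which is therefore locally stable with rate $\lambda/4$. By (11), it also holds along the trajectory of part 2 once $v\equiv v^\circ$. That trajectory therefore converges. ∎

## Appendix B. Proof of Theorem 3.2 (convergence time)

Let $F:\{0,1\}^m\to\{0,1\}^m$ be a Boolean circuit, and let $b^0$ be a string with first bit $0$. Say that $(F,b^0)$ *halts at step $J$* if $F^J(b^0)$ is the first iterate whose first bit is $1$.

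**Lemma B.1.** *With a fixed finite set of rules, one can construct in polynomial time a Boolean state $v^0$ and a gate system with $O(m+\mathrm{size}(F))$ gates, including a gate $z$, such that:*

1. *There is exactly one rest point. It is strict and has $z=0$.*
2. *If $(F,b^0)$ never halts, every run from $v^0$ has $z\equiv1$.*
3. *If it halts at step $J$, every run from $v^0$ has $z=1$ up to time $J-1$ and is eventually equal to the rest point.*

*Proof.* We use a twisted ring counter and two registers, as in standard digital design. An additional alarm gate removes the ring's interior rest point.

*Gates.* Let $k\ge22$ be even. Put $\vartheta_j=0.55$ for odd $j$ and $\vartheta_j=0.45$ for even $j$. Each rule is $100$ times the expression shown.

| Gate | Expression |
|---|---|
| NOR of one or two inputs | $0.5-(\text{sum of inputs})$ |
| latch $v$ | $v-0.5+\text{set}-\text{reset}$ |
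| clock $u_1$ | $\vartheta_k-u_k-\bar z$ |
| clock $u_{j+1}$, $1\le j<k$ | $u_j-\vartheta_j$ |
| alarm $w$ | $(u_1-u_2+u_3-\dots+u_{21})-1.2$ |
| $z$ | $z-0.9-w-b_1$ |
| $\bar z$ | $0.5-z$ |

There are two registers $a$ and $b$, each of $m$ latches. An acyclic NOR circuit of fan-out at most two computes, for each latch,

$$\text{set}=\text{enable}\wedge\text{data}\wedge\neg\bar z,\qquad\text{reset}=(\text{enable}\wedge\neg\text{data})\vee\bar z .$$

For $a_i$ the data is $F_i(b)$ and the enable is $u_1\wedge\neg u_{k/2+1}$. For $b_i$ the data is $a_i$ and the enable is $\neg u_1\wedge u_{k/2+1}$. The connectives are implemented by De Morgan's laws, and larger fan-out by double negations.

Let $d$ be the depth of this circuit and take $k=200(d+1)+4$. In $v^0$ put $u=0$, $w=\bar z=0$, $z=1$ and $a=b=b^0$, with the NOR gates at their correct values.

A NOR gate is *forced* to $0$ by any input equal to $1$, and to $1$ if all its inputs equal $0$. Forced values hold at every rest point. In a run, suppose that inputs held constant on an interval force an output of the circuit. Then that output has the forced value from $d$ time units after the start of the interval until its end.

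A latch with $(\text{set},\text{reset})=(1,0)$ or $(0,1)$ reaches $1$ or $0$, respectively, within one time unit. It stays at $0$ while $\text{set}=0$, and it stays at $1$ while $\text{reset}=0$.

*Rest points.* Suppose $z>0$ at a rest point. Then $z\ge0.89$ and $w\le0.11$, and hence $\bar z=0$. If $|u_j-\vartheta_j|>0.01$ for some $j$, the next clock gate is Boolean, and so in turn are all of them. This gives $u_1=\dots=u_k=1-u_1$, which is impossible. So $|u_j-\vartheta_j|\le0.01$ for all $j$. The alternating sum is then at least $11(0.54)-10(0.46)=1.34$. This forces $w=1$, a contradiction.

Thus $z=0$. In turn $\bar z=1$, $u=0$, $w=0$, all latches are $0$, and the NOR gates are determined. All drifts at this state have absolute value at least $45$ and point outwards. This proves part 1.

*The clock.* Consider a run up to the first time at which $z=0.85$, or forever if there is none. On this interval $\bar z=0$.

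We claim that the clock gates switch in cyclic order, in *stages*. At the start of a stage one gate, the *leader*, has made progress at most $0.36$ towards its new value. The other clock gates are Boolean and are held in place by their predecessors. This is true initially, with leader $u_1$.

The leader moves at a speed between $44$ and $56$. When its progress is $\rho$, its successor advances at speed at most $\max\{100\rho-44,0\}$. By the time the leader arrives, the successor has advanced at most

$$\frac1{44}\int_{0.44}^1(100\rho-44)\,d\rho=\frac{15.68}{44}<0.36 .$$

This is too little to move any other clock gate. The successor becomes the new leader, which proves the claim. Each stage lasts at least $0.64/56>0.01$.

The successor starts only when $\rho\ge0.44$, so it is never ahead of the leader. Hence $(u_1,\dots,u_{21})$ is always a monotone sequence in $[0,1]$. Its alternating sum is at most $1$, and so $w$ stays at $0$.

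The pair $(u_1,u_{k/2+1})$ cycles through the *phases* $00,10,11,01$. Only one of the two gates moves between consecutive phases. Each phase contains at least $k/2-2$ stages and so lasts at least $d+1$. Since the NOR circuit starts at its correct values, time $0$ can be treated as the end of a phase $00$.

*The registers.* Suppose $b$ is constant and Boolean from the start of a phase $00$ to the end of the next phase $11$. By the end of the intervening phase $10$ we have $a=F(b)$. Until phase $11$ ends, the data forces to $0$ the latch input that could undo this. From $d$ units into phase $11$ until the end of the next phase $00$, the enable forces both latch inputs to $0$. So $a=F(b)$ from the start of phase $11$ to the end of the next phase $00$.

By the same argument, $b$ takes this value by the end of phase $01$ and keeps it until the end of the next phase $11$. Initially the enable holds $b$ at $b^0$ until the first phase $11$ ends. By induction, each clock cycle applies $F$ once.

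As long as the values loaded into $a_1$ are $0$, the set input of $b_1$ is forced to $0$ at all times, alternately by its data and by its enable. So $b_1$ stays exactly at $0$, and $z$ stays at $1$. Each cycle lasts more than one time unit. This proves part 2 and the first claim of part 3.

*Halting.* If the iteration halts and $z$ has not yet fallen to $0.85$, then $b_1=1$ throughout a phase. The drift of $z$ is then at most $-90$, so $z$ does reach $0.85$. From that time its drift is at most $-5$, whatever the other gates do, so it falls to $0$ and stays there. Then $\bar z$, the clock, the alarm, the latches and the NOR gates reach their rest values in finite time. ∎

Now apply Theorem 3.1 to this gate system, with $\nu<1/(16R^2)$. The equilibrium is unique and locally stable with rate $\lambda/4$. The first probe of $z$ has equilibrium rate at least $\chi\nu^{-1/2}/2>2R\chi$, whereas its rate is at most $2\chi$ while $z=1$. By Lemma B.1 and Theorem 3.1(3), the trajectory converges to the equilibrium if and only if $(F,b^0)$ halts.

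For part 1 of the theorem, let $F$ increment an $m$-bit counter whose first bit is the most significant, and let $b^0=0$. Then $n=\Theta(m)$ and $J=2^{m-1}$. Since $\lambda\le1$, the claim follows after enlarging $B$.

For part 2, let $F$ be the transition map of a polynomial-space Turing machine, with the first bit recording acceptance. ∎

## Appendix C. Proof of Theorem 3.3 (dichotomy)

### A. Proof of part 1

We may assume that $\delta\le1$ is rational. On $\Omega=[\delta/2,P+1]^n$ the components of $y(p)$ are bounded. The map $y(p)$ also has an integer Lipschitz constant $\Lambda\ge1$ there. Both bounds are independent of $n$.

Each demand $X$ is differentiable almost everywhere, and its Jacobian inherits C0 or C2′. By mollification, $X$ is a gradient under C0, and $-X$ is monotone under C2′.

Under C0 we have $c-y(p)=\nabla\Psi(p)$, where $\Psi$ varies by $O(n)$ over $\Omega$. Start anywhere in $\Omega$ and repeatedly estimate each $y_l-c_l$ to within $\delta/4$. Change one price at a time, as follows.

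- If an estimate exceeds $3\delta/4$, raise $p_l$ by $\delta/(4\Lambda)$.
- If an estimate is below $-3\delta/4$ and $p_l>\delta$, lower $p_l$ by the same amount.

Each step stays in $\Omega$ and decreases $\Psi$ by at least $\delta^2/(16\Lambda)$. After $O(n)$ steps no move applies, and $p$ is a $\delta$-equilibrium.

Under C2′, put $\mu=\delta/(2P+2)$. The map $F(p)=c-y(p)+\mu p$ is strongly monotone. Hence the projection of $p-\mu F(p)/(\Lambda+\mu)^2$ onto $\Omega$ is a contraction, with a ratio independent of $n$. Since $F_l>0$ when $p_l=P+1$, its fixed point has $F_l\ge0$, with equality if $p_l>\delta/2$. Every point of $\Omega$ within distance $\delta/(2\Lambda)$ of the fixed point is therefore a $\delta$-equilibrium. Such a point is reached in $O(\log n)$ iterations computed to inverse polynomial accuracy. ∎

### B. Proof of part 2

Here V1 holds. We reduce from Pure-Circuit [12]. An instance is a possibly cyclic circuit in which every node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to these constraints.

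- A NOR gate, or a one-input NOT gate, outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is Boolean. If the input is Boolean, both outputs equal it.

Finding a solution is PPAD-hard, even when every node has out-degree at most two [12, Corollary 2.3].

Create one gate for each node. Use the NOR rule of Appendix B for NOR and NOT. For the outputs of a PURIFY gate with input $a$, use the rules $100(v_a-0.25)$ and $100(v_a-0.75)$. Apply Theorem 3.1 with $\nu=1/(640R^4)$.

Suppose we are given a vector within a factor $R$ of the rates at a $\delta$-equilibrium. Those rates display a rest point $v$. Fix a rational threshold between $\chi\nu^{-1/2}/(4R)$ and $\chi\nu^{-1/2}/(2R)$. Label a node $0$ if the estimate for its first probe reaches the threshold, $1$ if the estimate for its second probe does, and $\bot$ otherwise.

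If $v_i=0$, the first estimate reaches the threshold. Conversely, if it reaches the threshold, then $v_i+\nu\le64R^4\nu=0.1$. Symmetrically, $v_i=1$ gives label $1$, and label $1$ implies $v_i\ge0.9$. In particular the labels are well defined.

A NOR or NOT gate has drift at least $30$ if all its inputs are labelled $0$. It has drift at most $-40$ if some input is labelled $1$. Its output is therefore labelled correctly.

For PURIFY, the first output is $1$ if $v_a\ge0.5$, and the second output is $0$ otherwise. Both outputs are $0$ if $v_a\le0.1$, and both are $1$ if $v_a\ge0.9$. So the labels solve the instance. ∎

## Appendix D. Proof of Theorem 4.1 (existing algorithms)

Fix a source with $m$ paths and drop its index. For both Max and (2), the equation $\Phi(x)=q$ gives $\|x\|_1^2=2/\min_jq_j\tau_j^2$. The rates are proportional to $1/(q_r\tau_r)$ for Max. For (2) they are proportional to

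$$\left(\frac{q_r\tau_r^2}{\min_jq_j\tau_j^2}-1+\beta\right)^{-1}.$$

Substitution shows that these formulas solve $\Phi(x)=q$, which gives A1. In both cases $\phi_r\le2/(x_r\min_j\tau_j)^2$, which gives A2.

Number the routes so that route 1 attains the maximum in the definition of $\Phi$, and use the smooth formula valid in that region. Let $u=x/\|x\|_1$, and perturb $x$ by $dx_r=x_rz_r$. Then

$$d\phi_r=-\phi_r\big(\beta_r(z_r-z_1)+2u^Tz\big), \tag{13}$$

where $\beta_r=1$ for Max and $\beta_r=\beta x_1/((1-\beta)x_r+\beta x_1)$ for (2).

For (2) with equal RTTs, put $S=\mathbf 1^Tz$ and $a=2u-e_1$. By (13), $-dx^Td\Phi$ is a positive multiple of

$$Q=\beta u_1\big(\|z\|^2+S\,a^Tz\big)+2(1-\beta)(u^Tz)^2. \tag{14}$$

### A. Proof of part 1

We have $\mathbf 1^Ta=1$ and $\|a\|^2=1-4\sum_ru_r(u_1-u_r)\le1$, with equality only if all rates are equal. As in [1],

$$\|z\|^2+S\,a^Tz=\Big\|z+\frac S2a\Big\|^2-\frac{S^2}4\|a\|^2\ge\frac{S^2}4\Big(\frac9m-\|a\|^2\Big).$$

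If $S=0$, the left side is $\|z\|^2$. So for $m\le9$ and $z\ne0$ we have $Q>0$, except possibly where all rates are equal.

A segment from $x$ to $\tilde x$ splits into finitely many pieces, on each of which a fixed route attains the maximum. Either the segment has at most one point with all rates equal, or it consists of such points. In the latter case $z$ is a multiple of $\mathbf 1$, and again $Q>0$. Integrating along the segment proves the claim. ∎

### B. Proof of part 2

Take $x=(1,1,1,t,\dots,t)$ and $z=(2,-1,-1,1,\dots,1)$, each with seven trailing entries. Then $\|z\|^2=13$, $S=7$ and $u^Tz=7t/(3+7t)$. As $t\to0$, (14) tends to $\frac\beta3(13-14)<0$. Fix $t\in(0,1)$ with $Q<0$.

By (13), $\partial\phi_2/\partial x_1-\partial\phi_1/\partial x_2=\beta\phi_1\ne0$. So the Jacobian is not symmetric.

With prices held fixed, the linearized dynamics are

$$\dot z_r=-d_r\big(\beta_r(z_r-z_1)+2u^Tz\big),\qquad d_r=k_r\phi_r/x_r>0.$$

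Both $d_r$ and $\beta_r$ are constant on each of the groups $\{1,2,3\}$ and $\{4,\dots,10\}$. Differences within a group decay at rate $d_r\beta_r>0$. On vectors that are constant on each group, the system matrix is $-\mathrm{diag}(d_1,d_m)M$, where

$$M=\begin{pmatrix}2\bar u&2(1-\bar u)\\2\bar u-\beta_m&2(1-\bar u)+\beta_m\end{pmatrix} \tag{15}$$

and $\bar u$ is the share of traffic in the first group. The matrix $M$ has positive diagonal entries and determinant $2\beta_m>0$. So the linearization is Hurwitz.

Finally, increase $x_1$ slightly. Route 1 becomes the unique maximizer, so $\Phi$ is smooth nearby. All three properties persist by continuity. ∎

### C. Proof of part 3

Let $\tau_2=\rho\tau_1$. For Max take $x=(1,\rho)$ and $z=(4,-3)$. By (13), $-dx^Td\Phi$ is a positive multiple of $-24\rho^2+71\rho-3$, which is negative for $\rho\ge3$.

For Balia take $x=(1,1)$ and $z=(3,-5)$. Then $-dx^Td\Phi$ is a positive multiple of $18-6\rho^2$, which is negative for $\rho>\sqrt3$.

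In both cases (15) applies with groups of size one, so the linearization at fixed prices is Hurwitz. Moreover,

$$-\mathrm{diag}(x)\,\frac{\partial\Phi}{\partial x}\,\mathrm{diag}(x)=\mathrm{diag}(x_r\phi_r)\,M$$

has positive diagonal entries and positive determinant. If it were symmetric, it would be positive definite, contrary to the calculations above. So C0 also fails. Increasing $x_1$ slightly again gives a regular point. ∎

## Appendix E. Proof of Theorem 4.2 (threshold)

Max with one path is NewReno. Part 2 therefore follows from Theorem 4.1(2) and Theorems 3.2 and 3.3.

For part 1, consider the $\delta$-equilibria in $[0,P]^n$ with $\delta\le1$. Their rates are at most $B+1$. Since $\min_{r\in s}q_r=2/(\tau\|x_s\|_1)^2$, all route prices lie in a compact subset of $(0,\infty)$ that depends only on $B$ and $\tau$. Letting $\delta\to0$ gives an equilibrium $(x^*,p^*)$. Each $x_s^*$ lies in a compact subset of the open orthant that depends only on $B$ and $\tau$.

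Any other equilibrium satisfies

$$(x-x^*)^T(\Phi(x)-\Phi(x^*))=(p-p^*)^T(y-y^*)\ge0,$$

so $x=x^*$ by Theorem 4.1(1).

We use the Lyapunov function of [1, Appendix C],

$$V=\sum_r\int_{x_r^*}^{x_r}\frac{2(z-x_r^*)}{z^2}\,dz+\sum_l\frac{(p_l-p_l^*)^2}{2\gamma_l}.$$

At a $B$-bounded initial state, $V=O(n)$. Removing the projection in (1) and using $(p-p^*)^T(y^*-c)\le0$ gives

$$\dot V\le-\sum_s\Gamma_s(x_s),\qquad\Gamma_s(x_s):=-(x_s-x_s^*)^T\big(\Phi_s(x_s)-\Phi_s(x_s^*)\big).$$

By Theorem 4.1(1), $\Gamma_s$ is positive away from $x_s^*$ and increases along rays from $x_s^*$. By compactness, it is at least some $\Gamma_0>0$ on the boundary of the box $\prod_{r\in s}[x_r^*/R,\,Rx_r^*]$, where $\Gamma_0$ depends only on $B$, $R$ and $\tau$. The same bound therefore holds outside the box.

Thus $\dot V\le-\Gamma_0$ whenever $x$ is not within a factor $R$ of $x^*$, and $\dot V\le0$ at all other times. Hence $T_R\le V(0)/\Gamma_0=O(n)$.

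Finally, the sublevel sets of $V$ are compact and keep the rates away from zero. So $x(t)$ exists for all time and is Lipschitz. Since $T_R<\infty$ for every $R>1$, it follows that $x(t)\to x^*$. ∎
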